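\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sZ}{\mathsf{Z}}

\title{\bf Minimax transfer learning under the latent space model with unknown transferable networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Source networks are often used to help estimate the latent variables of a target network. For the logistic latent space model, Fang, Qin and Fan bounded the error of a transfer estimator by a constant, which is also the order attained without any source. In this paper, we determine how much can be gained. The target has $n$ nodes and edge density of order $\rho\ge(\log n)/n$. There are $L$ dense source networks of arbitrary sizes that contain the target nodes, and an unknown subset of $m\le L/2$ of them lie within distance $\delta$ of the target. We prove that the minimax squared error is of order
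\[
\min\Big\{\frac1\rho,\ \frac{n}{N_{(m)}}+\delta^2+\frac{\log(L/m)}{n\rho}\Big\},
\]
where $N_{(m)}$ is the total size of the $m$ smallest sources. No logarithmic factor is lost, and $L$ is unrestricted. One estimator attains this rate without knowing $m$ or $\delta$, even if the remaining sources are arbitrary independent graphs. A polynomial-time version has the same rate when $Lm\le n$. We also find the exact order of the cost of adaptation, and show that for equal source sizes and $L\le\sqrt n$ the last term disappears as soon as $m>L/2$.
\end{abstract}

\noindent{\it Keywords:} Adaptation; Conditional likelihood; Negative transfer; Sparse network

\section{Introduction}

Latent space models explain the edges of a network through low-dimensional vectors attached to its nodes \citep{hoff2002}. The accuracy with which these vectors can be recovered from one network is limited. In a dense network with $n$ nodes, standard estimators have a squared error of constant order when summed over the nodes \citep{ma2020}, and the error grows as the network becomes sparser. This motivates the use of other networks observed on the same individuals.

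One line of research fits several networks jointly \citep[see, e.g.,][]{zhang2020,macdonald2022}. \citet{he2023}, \citet{tian2024} and \citet{xie2026} develop refined estimators of a latent structure common to all layers. In these models, the layers have the same nodes and are known to share that structure exactly.

Transfer learning allows sources that are only similar to the target, and others that are useless \citep{li2022,tian2023}. For networks, \citet{jalan2024} estimate connecting probabilities with the help of one source. More recently, \citet{chen2026} combine a network with a matrix of proxy embeddings, and \citet{gu2026} adapt to the unknown discrepancy of one source in a generalized factor model. For many sources, \citet{chakraborty2026} study independent sub-Gaussian estimates of a vector. They find the minimax rate for known discrepancies, and the cost of not knowing them when the number of sources is fixed. When that number grows, their necessary and sufficient conditions for adaptation differ polynomially.

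Our starting point is \citet{fang2025}, who introduced transfer under the latent space model from several sources of different sizes. Their Theorem 1 gives $\min_O\|\hat Z^t-Z^tO\|_F\le\tilde C$ with high probability, for a dense target and a known transferable set. This bound does not decrease with the number, size or similarity of the sources, and they leave the effect of the sources on the bound as an open problem. Their procedure for an unknown transferable set has no theoretical guarantee.

In this paper, we answer their question with a new estimator and matching lower bounds. There are three difficulties. First, each source has its own degree parameters and extra nodes, so estimates from different sources have biases that averaging does not remove. We control these biases by a linear expansion whose remainder has no logarithmic factor. Second, candidate estimates must be compared much more accurately than the degree parameters of the target can be estimated. We eliminate those parameters by a conditional likelihood that keeps the right order of information in sparse networks. Third, the usual price of selecting among all $m$-subsets of $L$ sources is proportional to $m\log(eL/m)$, which is too large by a factor $m$. We remove this factor by letting the sources validate one another before the target is used.

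The paper makes three contributions. First, we replace the constant bound by an oracle inequality that displays the gain from the sources. It covers sparse targets, and it requires neither knowledge of the transferable set nor separation between good and bad sources. Second, we prove that the inequality is minimax optimal for all source sizes, all $\delta$ and all $m\le L/2$. Finally, we quantify the value of knowing the distances in advance, or of knowing that most sources are transferable.

\section{Models and notations}

Write $[N]=\{1,\dots,N\}$, $J_N=I_N-N^{-1}1_N1_N^\top$, $\psi(x)=\log(1+e^x)$ and $\sigma=\psi'$. The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. The $i$-th row of $X$ is $X_i$, and its smallest singular value is $\sigma_{\min}(X)$. For $n\times n$ matrices, we also use $\langle X,X'\rangle_n=n^{-1}\mathrm{tr}(X^\top X')$ and $\|X\|_n=n^{-1/2}\|X\|_F$. Latent variables are compared through the pseudometric
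\[
d(X,X')=\min_{O:\,O^\top O=I_k}\|X-X'O\|_F .
\]

Fix a dimension $k$ and constants $B,\nu>0$. A symmetric adjacency matrix $A$ with zero diagonal follows the model $\mathcal M(N,\varrho)$ if its entries above the diagonal are independent and
\begin{equation}\label{model}
A_{ij}\sim\mathrm{Bernoulli}(P_{ij}),\qquad P_{ij}=\sigma(\log\varrho+\Theta_{ij}),\qquad \Theta=\alpha1_N^\top+1_N\alpha^\top+ZZ^\top,
\end{equation}
where $\alpha\in\R^N$ and $Z\in\R^{N\times k}$ satisfy
\begin{equation}\label{class}
1_N^\top Z=0,\qquad \max_i|\alpha_i|\le B,\qquad \max_i\|Z_i\|\le B,\qquad \sigma_{\min}^2(Z)\ge\nu N .
\end{equation}
Thus $\|\Theta\|_{\max}\le M:=2B+B^2$, and the edge density is of order $\varrho\le1$.

The target $A^t$ follows $\mathcal M(n,\rho)$ with latent matrix $Z^t$, and $G_0=Z^tZ^{t\top}$. The sources $A^{s_1},\dots,A^{s_L}$ are ordered so that their sizes satisfy $N_1\ge\dots\ge N_L\ge n$. The first $n$ nodes of each source are the target nodes. If $A^{s_l}$ follows $\mathcal M(N_l,1)$, let $U_{0l}$ be the first $n$ rows of its latent matrix, and put
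\[
V_l=J_nU_{0l},\qquad G_l=V_lV_l^\top,\qquad \delta_l=d(V_l,Z^t).
\]
Otherwise, put $\delta_l=\infty$. For $S\subseteq[L]$, let $N_S=\sum_{l\in S}N_l$ and $\delta_S=\max_{l\in S}\delta_l$. The transferable set at level $\delta$ is $\mathcal A_\delta=\{l:\delta_l\le\delta\}$.

\citet{fang2025} measure similarity by $\|U_{0l}-Z^t\|_*$, which is at least $\delta_l$. Our upper bounds therefore hold for their distance. So do our lower bounds, whose constructions satisfy the nuclear norm constraints.

\section{Transfer learning for networks}

We first describe an estimator that does not use the transferable set and give its theoretical properties. We then examine what changes when something is known about that set.

\subsection{Three-stage transfer learning algorithm with $\mathcal A_\delta$ unknown}

For a symmetric matrix $Y$, define $\sZ(Y)$ as follows. Take a $k$-column factor of the nearest positive semidefinite matrix of rank at most $k$ in Frobenius norm, project each row onto the ball of radius $B$, and center the columns. If $Y$ is $n\times n$, the result lies in
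\[
\mathcal X=\{X\in\R^{n\times k}:1_n^\top X=0,\ \max_i\|X_i\|\le2B\}.
\]
Ties in all minimizations are broken by a fixed measurable rule.

\medskip\noindent\textbf{Summarizing stage.}
For a network $A$ with size $N$ and density parameter $\varrho$, we start from a convex estimator of the type studied by \citet{ma2020}:
\begin{equation}\label{pilot}
\check\Theta=\mathop{\rm argmin}_{X=X^\top,\ \|X\|_{\max}\le M}\ \sum_{i,j}\{\psi(\log\varrho+X_{ij})-A_{ij}X_{ij}\}+c_0\sqrt{N\varrho}\,\|X\|_* .
\end{equation}
Set $\check Z=\sZ(J_N\check\Theta J_N)$ and $\check\alpha=N^{-1}\check\Theta1_N-(2N^2)^{-1}(1_N^\top\check\Theta1_N)1_N$. For the target, we stop here and keep $\check Z^t$. For a source, we take $\varrho=1$ and refit each node:
\begin{equation}\label{refit}
(\tilde\alpha_i,\tilde Z_i)=\mathop{\rm argmin}_{|a|\le B,\ \|z\|\le B}\ \sum_j\{\psi(a+\check\alpha_j+z^\top\check Z_j)-A_{ij}(a+z^\top\check Z_j)\}.
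\end{equation}
Let $\tilde\Theta_{ij}=\tilde\alpha_i+\tilde\alpha_j+\tilde Z_i^\top\tilde Z_j$, and let $\tilde\Pi$ be the projector onto the column space of $J_N\tilde Z$. Write $H=J_n(I_n,0)\in\R^{n\times N}$ and $\mathcal T_\Pi(X)=\Pi X+X\Pi-\Pi X\Pi$. The summary of the source is
\begin{equation}\label{onestep}
Y=H\,\mathcal T_{\tilde\Pi}(R)H^\top,\qquad R_{ij}=\tilde\Theta_{ij}+\frac{A_{ij}-\sigma(\tilde\Theta_{ij})}{\sigma'(\tilde\Theta_{ij})}.
\end{equation}
This is a one-step correction, related to tangent-space debiasing in matrix completion \citep{chen2019} and to the one-step estimator of \citet{he2023}. Denote the summary of source $l$ by $Y_l$, and let $\bar Y_T=N_T^{-1}\sum_{l\in T}N_lY_l$.

\medskip\noindent\textbf{Transferring stage.}
We first define a score for a candidate $X\in\mathcal X$ on a network $A$ with node set $[n]$ and density parameter $\varrho$. Split $[n]$ into $q=\lceil n\varrho\rceil$ fixed groups whose sizes differ by at most one. A \emph{block} $b$ is specified by two nodes $i<i'$ and an unordered pair of distinct groups. Let $C_b$ be the union of these groups with $i$ and $i'$ removed. The \emph{slots} of $b$ are the node pairs $\{i,j\}$ and $\{i',j\}$ with $j\in C_b$. For distinct $j,j'\in C_b$, let $\mathcal E_b(j,j')$ be the event that the edges among these slots are exactly $\{i,j\}$ and $\{i',j'\}$. Define
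\begin{equation}\label{score}
\begin{split}
\lambda_b(X)&=\sum_{j\ne j'\in C_b}1\{\mathcal E_b(j,j')\}\log\sigma\{(X_i-X_{i'})^\top(X_j-X_{j'})\},\\
\Lambda(X;A,\varrho)&=\frac1{4nq}\sum_b\lambda_b(X).
\end{split}
\end{equation}
Removing degree parameters by conditioning on four-node configurations is an idea of \citet{charbonneau2017} and \citet{graham2017}. Our blocks have $O(1/\varrho)$ slots, a choice that yields an exponential inequality of the correct order. Put $\Lambda_0(X)=\Lambda(X;A^t,\rho)$. For $l\ge1$, put $\Lambda_l(X)=\rho\,\Lambda(X;A^{s_l}_{[n]},1)$, where $A^{s_l}_{[n]}$ is the subnetwork on the target nodes.

For each cut $c\in[L]$, we build a distribution $\pi^c$ on $\mathcal X$ from the first $c$ sources. We consider two choices.
\begin{itemize}
\item The \emph{full dictionary} gives $\sZ(\bar Y_T)$ a weight proportional to $2^{-|T|}\binom{c}{|T|}^{-1}$, for each nonempty $T\subseteq[c]$.
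\item The \emph{small dictionary} gives weight $1/(2c)$ to each of $\sZ(Y_a)$ and $\sZ(\mathcal Q_{c,a}Y_a)$, for $a\in[c]$. Here $\mathcal Q_{c,a}$ is the orthogonal projection onto $\mathrm{span}\{Y_l:l\le c,\ l\ne a\}$.
\end{itemize}
The remaining sources then update the weights. For $1\le j\le\lceil\log_2(2L)\rceil$, set $\pi^{c,j}_c=\pi^c$ and
\begin{equation}\label{rec}
\pi^{c,j}_l(X)=\pi^{c,j}_{l-1}(X)\Big\{1-2^{-j}+2^{-j}\frac{e^{\Lambda_l(X)}}{\int e^{\Lambda_l}\,\mathrm d\pi^{c,j}_{l-1}}\Big\},\qquad l=c+1,\dots,L.
\end{equation}
A misleading source can shrink a weight by no more than the factor $1-2^{-j}$. The update is the predictive recursion of \citet{newton2002}. Our analysis of it follows the sleeping-experts argument \citep{freund1997,koolen2012}; see also \citet{christiano2016} for prediction with dishonest collaborators. The output of this stage is the probability distribution
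\begin{equation}\label{prior}
\bar\pi\ \propto\ \sum_j\sum_{1\le c\le l\le L}2^{-j}\pi_l^{c,j}.
\end{equation}

\noindent\textbf{Correcting stage.}
Let $\hat\pi\propto e^{\Lambda_0}\bar\pi$ and $\bar G=\int XX^\top\mathrm d\hat\pi(X)$. Let $\hat G$ be the projection of $\bar G$ onto the ball
\begin{equation}\label{ball}
\{G:\|G-\check Z^t\check Z^{t\top}\|_n\le c_1\rho^{-1/2}\}.
\end{equation}
The final estimator is $\hat Z^t=\sZ(\hat G)$. Algorithm \ref{alg} collects the steps.

\begin{algorithm}[ht]
\caption{Three-stage transfer learning algorithm}\label{alg}
\KwIn{$A^t,A^{s_1},\dots,A^{s_L}$; $k$, $B$, $\rho$; constants $c_0,c_1$; a choice of dictionary.}
\KwOut{$\hat Z^t$.}
\textbf{Summarizing stage:} compute $\check Z^t$ and $Y_1,\dots,Y_L$ by (\ref{pilot})--(\ref{onestep})\;
\textbf{Transferring stage:} compute $\bar\pi$ by (\ref{score})--(\ref{prior})\;
\textbf{Correcting stage:} reweight $\bar\pi$ by $e^{\Lambda_0}$, project $\bar G$ onto (\ref{ball}), and apply $\sZ$.
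\end{algorithm}

With the small dictionary, the algorithm needs polynomially many convex programs and matrix operations. With the full dictionary, its cost is polynomial in the network sizes but exponential in $L$.

\subsection{Theoretical result}

We use the following conditions.
\begin{itemize}
\item[(C0)] The constants $k,B,\nu$ are fixed. The tuning constants $c_0$ and then $c_1$ are fixed at sufficiently large values depending on $(k,B,\nu)$, and $n\ge n_0(k,B,\nu)$.
\item[(C1)] The $L+1$ networks are independent, and the target follows $\mathcal M(n,\rho)$ with $(\log n)/n\le\rho\le1$.
\item[(C2)] $\nu\le B^2/(16k)$.
\end{itemize}
Throughout, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $(k,B,\nu)$. Condition (C1) places no restriction on the distribution of any individual source. Only the order of $\rho$ matters, since a constant factor can be absorbed into $\alpha$. Condition (C2) is used only for lower bounds. It is mild because (\ref{class}) already forces $\nu\le B^2/k$.

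The setting of \citet{fang2025} is included with $\rho=1$. Indeed, if $Z$ is centered and $\|\Theta\|_{\max}$ is bounded, then $ZZ^\top=J_N\Theta J_N$ shows that all $Z_i$ and $\alpha_i$ are bounded. Their eigenvalue condition and their assumption $\delta^*=O(1)$ give the last part of (\ref{class}) for the target. Likewise, the sources in their Theorem 2 follow $\mathcal M(N_l,1)$.

\begin{theorem}\label{t1}
Under Conditions (C0) and (C1), Algorithm \ref{alg} with the full dictionary satisfies
\begin{equation}\label{main}
\E\,d^2(\hat Z^t,Z^t)\le C\min\left[\frac1\rho,\ \min_{\emptyset\ne S\subseteq[L]}\Big\{\frac n{N_S}+\delta_S^2+\frac{\log(eL/|S|)}{n\rho}\Big\}\right].
\end{equation}
With the small dictionary, the same holds with $n/N_S$ replaced by $(n+L|S|)/N_S$. In both cases, $d^2(\hat Z^t,Z^t)\le C/\rho$ with probability at least $1-n^{-3}$.
\end{theorem}

For $\rho=1$, the last assertion is the guarantee of Theorem 1 in \citet{fang2025}, now with arbitrary sources. Inequality (\ref{main}) gives the improvement. For example, if $\rho=1$, $N_l\asymp n$ and $|\mathcal A_\delta|=m$, the constant is replaced by
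\[
C\min\{1,\ m^{-1}+\delta^2+n^{-1}\log(eL/m)\}.
\]
The term $n/N_S$ shows that source nodes outside the target also contribute. The small dictionary loses nothing in order if $L|S|\le n$ or $L\le N_L/(n\rho)$. All proofs are in the supplementary material below.

Next, we show that (\ref{main}) is sharp. Let $\mathcal P(m,\delta)$ be the set of configurations in which (C1) holds, every source follows its model, and $|\mathcal A_\delta|\ge m$. Define
\[
\mathfrak R(m,\delta)=\inf_{\hat Z}\sup_{\mathcal P(m,\delta)}\E\,d^2(\hat Z,Z^t),\qquad N_{(m)}=N_{L-m+1}+\dots+N_L,
\]
where the infimum is over all estimators.

\begin{theorem}\label{t2}
Under Conditions (C0)--(C2), for all source sizes, all $\delta\ge0$ and all $1\le m\le L/2$,
\[
\mathfrak R(m,\delta)\asymp\min\Big\{\frac1\rho,\ \frac n{N_{(m)}}+\delta^2+\frac{\log(L/m)}{n\rho}\Big\}.
\]
\end{theorem}

In this range, transfer improves on the target-only order $1/\rho$ if and only if $N_{(m)}\gg n\rho$, $\delta^2\ll1/\rho$ and $\log(L/m)\ll n$. The last term arises because the sources can form $L/m$ equally plausible groups, among which only the target can decide. The same mechanism appears in semi-verified learning \citep{charikar2017}. The upper bound shows that nothing else has to be paid.

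\subsection{Transfer learning with information on the transferable set}

For $h\in[0,\infty]^L$, let $\mathcal P(h)$ be defined like $\mathcal P(m,\delta)$, with the constraints $\delta_l\le h_l$ for all $l$ in place of $|\mathcal A_\delta|\ge m$. Put
\[
\mathfrak r(h)=\min\Big[\frac1\rho,\ \min_{\emptyset\ne S\subseteq[L]}\Big\{\frac n{N_S}+\max_{l\in S}h_l^2\Big\}\Big].
\]

\begin{theorem}\label{t3}
Under Conditions (C0)--(C2), $\inf_{\hat Z}\sup_{\mathcal P(h)}\E\,d^2(\hat Z,Z^t)\gtrsim\mathfrak r(h)$. If $L\le n$, this order is attained by $\check Z^t$ or by $\sZ(\bar Y_S)$ for a set $S$ determined by $h$.
\end{theorem}

The rate $\mathfrak r(h)$ has the same form as the oracle rate of \citet[Theorem 2]{chakraborty2026} for sub-Gaussian vectors. Following them, we measure the cost of adaptation by the worst ratio to this rate.

\begin{corollary}\label{cor}
Suppose that (C0)--(C2) hold, $L\ge2$ and $N_1=\dots=N_L=N$. Then
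\[
\inf_{\hat Z}\ \sup_h\ \frac{\sup_{\mathcal P(h)}\E\,d^2(\hat Z,Z^t)}{\mathfrak r(h)}\asymp1+\frac{LN}{n^2\rho}.
\]
\end{corollary}

Thus $\mathfrak r(h)$ is attainable without knowing $h$ exactly when the total number of source nodes is at most of the order of the expected number of target edges. For comparison, take the dimension to be $n$ and the sample sizes to be $n\rho$ and $N$ in the model of \citet[Table 1]{chakraborty2026}. Their sufficient condition then reads $L\lesssim(n^2\rho/N)^{1/2}$, and their necessary condition reads $L\lesssim n^2\rho/N$. Corollary \ref{cor} has no such gap.

Finally, the restriction $m\le L/2$ in Theorem \ref{t2} marks a change in the rate.

\begin{theorem}\label{t4}
Suppose that (C0) and (C1) hold, $N_1=\dots=N_L=N$ and $L/2<m\le L$. Then
\[
\mathfrak R(m,\delta)\lesssim\min\Big\{\frac1\rho,\ \frac n{mN}+\delta^2+\frac{L}{(2m-L)N}\Big\}.
\]
Consequently, under (C0)--(C2), for equal source sizes, $L\le\sqrt n$ and every $1\le m\le L$,
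\[
\mathfrak R(m,\delta)\asymp\min\Big\{\frac1\rho,\ \frac n{mN}+\delta^2+\frac{\log\lfloor L/m\rfloor}{n\rho}\Big\}.
\]
\end{theorem}

\section{Conclusion}

We have determined how source networks reduce the error of latent variable estimation in a target network. The minimax rate consists of a pooled variance, a squared distance, and a price $\log(L/m)/(n\rho)$ for not knowing the transferable set. It never exceeds the target-only rate.

Several questions remain. First, our polynomial-time estimator is proved optimal only in the ranges stated after Theorem \ref{t1}. Second, the upper bounds in Theorems \ref{t3} and \ref{t4} are shown to be sharp only under restrictions on $L$, unlike Theorem \ref{t2}. Third, sparse sources or a growing latent dimension would require a finer analysis of the summaries. Our results concern rates, and the practical choice of the tuning constants has not been studied here.

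\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary material}

\section{Preliminaries}

We use three published results.
\begin{itemize}
\item[(F1)] \citep[Lemma 5.4]{tu2016}. For $X,Z\in\R^{N\times k}$,
\[
2(\sqrt2-1)\,\sigma_{\min}^2(Z)\,d^2(X,Z)\le\|XX^\top-ZZ^\top\|_F^2 .
\]
\item[(F2)] If a graph on $N$ nodes has independent edges with probabilities at most $p$, and $Np\ge\log N$, then $\|A-\E A\|\le C\sqrt{Np}$ with probability at least $1-N^{-3}$ \citep[Theorem 5.2]{lei2015}. If a symmetric $N\times N$ matrix has independent centered entries on and above the diagonal, bounded by $K$, then its spectral norm is at most $CK\sqrt N$ with probability at least $1-4e^{-N}$ \citep[Corollary 4.4.8]{vershynin2018}.
\item[(F3)] \citep{finner1992}. Let finitely many functions $g_b\ge0$ depend on subsets of a family of independent variables. If each variable belongs to at most $D$ of these subsets, then $\E\prod_bg_b^{1/D}\le\prod_b(\E g_b)^{1/D}$.
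\end{itemize}
In the direction opposite to (F1), we have the elementary bound
\begin{equation}\label{lip}
\|XX^\top-ZZ^\top\|_F\le(\|X\|+\|Z\|)\,d(X,Z).
\end{equation}
In particular, $\|G_l-G_0\|_n\le2B\delta_l$. If $Z$ satisfies (\ref{class}), then for every symmetric $Y$,
\begin{equation}\label{factor}
d^2(\sZ(Y),Z)\lesssim N^{-1}\|Y-ZZ^\top\|_F^2 .
\end{equation}
Indeed, the rank-$k$ approximation is within $2\|Y-ZZ^\top\|_F$ of $ZZ^\top$, so (F1) applies to its factor. The two remaining operations in $\sZ$ are projections onto convex sets containing every $ZO$.

\begin{lemma}\label{l1}
Let $A$ follow $\mathcal M(N,\varrho)$ with $N\varrho\ge\log N$. Let $\Xi=A-P$, where (\ref{model}) also defines the diagonal of $P$. The event $\|\Xi\|\le c_0\sqrt{N\varrho}$ has probability at least $1-N^{-3}$, and on it
\[
\|\check\alpha-\alpha\|^2+d^2(\check Z,Z)\lesssim1/\varrho .
\]
\end{lemma}

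\begin{proof}
The probability bound follows from (F2), since $P_{ij}\le e^M\varrho$ and $\|P-\E A\|\le1$. Put $\Delta=\check\Theta-\Theta$ and $\lambda=c_0\sqrt{N\varrho}$. Since $\psi''(\log\varrho+x)\gtrsim\varrho$ for $|x|\le M$, optimality gives
\[
\varrho\|\Delta\|_F^2\lesssim\mathrm{tr}(\Xi\Delta)+\lambda(\|\Theta\|_*-\|\check\Theta\|_*).
\]
Let $\Delta_2$ be obtained by projecting $\Delta$, on both sides, onto the orthogonal complement of the column space of $\Theta$. Then $\Delta_1=\Delta-\Delta_2$ has rank at most $2(k+2)$, and $\|\check\Theta\|_*\ge\|\Theta\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*$. On the stated event, the right side of the display is at most $2\lambda\|\Delta_1\|_*\lesssim\lambda\|\Delta\|_F$. Hence $\|\Delta\|_F^2\lesssim N/\varrho$. The linear map defining $\check\alpha$ sends $\Theta$ to $\alpha$, so $\|\check\alpha-\alpha\|\le\frac32N^{-1/2}\|\Delta\|_F$. The bound for $\check Z$ follows from (\ref{factor}) and $J_N\Theta J_N=ZZ^\top$.
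\end{proof}

Since $d^2\lesssim n$ on $\mathcal X$, Lemma \ref{l1} also gives $\E\,d^2(\check Z^t,Z^t)\lesssim1/\rho$.

\section{Expansion of the source summaries}

\begin{lemma}\label{l2}
Let $A$ follow $\mathcal M(N,1)$ with $N\ge n$, and let $G=HZZ^\top H^\top$. Then $Y=G+\xi+r$, where $\xi$ and $r$ are functions of $A$, $\E\xi=0$, and for every fixed $u\in\R^{n\times n}$,
\[
\E\exp\langle\xi,u\rangle_n\le\exp(C\|u\|_n^2/N),\qquad \E\|\xi\|_n^2\le Cn/N,\qquad \E\|r\|_n^2\le C/N .
\]
\end{lemma}

\begin{proof}
Let $\varphi=1/\sigma'$. Define $F_{ij}=\varphi(\Theta_{ij})\Xi_{ij}$ and $F'_{ij}=\varphi'(\Theta_{ij})\Xi_{ij}$ for $i\ne j$, with zero diagonals. Let $\Omega$ be the event of Lemma \ref{l1} intersected with $\{\|F\|+\|F'\|\le C\sqrt N\}$. By (F2), $\Pr(\Omega^c)\lesssim N^{-3}$. In Steps 1--3, we work on $\Omega$ and write $\E_\Omega(\cdot)=\E(\,\cdot\,1_\Omega)$.

\emph{Step 1: errors of individual nodes.}
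Rotating $\check Z$ rotates the solution of (\ref{refit}), which is shown below to be unique, and leaves $Y$ unchanged. We may therefore assume $\|\check\alpha-\alpha\|+\|\check Z-Z\|_F\lesssim1$, with $Z$ still nonrandom. Put $W=(1_N,Z)$ and $\check W=(1_N,\check Z)$. By (\ref{class}), $\sigma_{\min}(W)\gtrsim\sqrt N$, and hence $\sigma_{\min}(\check W)\gtrsim\sqrt N$. The objective in (\ref{refit}) is thus strongly convex on the feasible set, with modulus of order $N$. Its gradient at $(\alpha_i,Z_i)$ is
\[
-\sum_j\Xi_{ij}W_j-\sum_j\Xi_{ij}(\check W_j-W_j)+\sum_j\{\sigma(\alpha_i+\check\alpha_j+Z_i^\top\check Z_j)-P_{ij}\}\check W_j .
\]
The last two sums have norm at most $C\sum_j(|\check\alpha_j-\alpha_j|+\|\check Z_j-Z_j\|)\lesssim\sqrt N$. Let $\Delta=(\tilde\alpha-\alpha,\tilde Z-Z)\in\R^{N\times(k+1)}$ and $e_i=\|\Delta_i\|$. Strong convexity gives $e_i\lesssim N^{-1}\|(\Xi W)_i\|+N^{-1/2}$.

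We have $\|\Xi W\|_F\le\|\Xi\|\|W\|_F\lesssim N$. Apart from one bounded term, $(\Xi W)_i$ is a sum of independent bounded centered vectors, so its fourth moment is $O(N^2)$. Therefore
\begin{equation}\label{rows}
\sum_ie_i^2\lesssim1,\qquad \max_i\E_\Omega e_i^4\lesssim N^{-2}.
\end{equation}

\emph{Step 2: expansion of $R$.}
Taylor's formula on $[-M,M]$ gives
\[
R_{ij}-\Theta_{ij}=\varphi(\Theta_{ij})\Xi_{ij}+\varphi'(\Theta_{ij})\Xi_{ij}(\tilde\Theta_{ij}-\Theta_{ij})+O\{(\tilde\Theta_{ij}-\Theta_{ij})^2\}.
\]
Also, $\tilde\Theta_{ij}-\Theta_{ij}=(\Delta W^\top+W\Delta^\top)_{ij}+O(e_ie_j)$. With $\circ$ denoting the entrywise product, we obtain
\[
R-\Theta=F+\Gamma,\qquad \Gamma=F'\circ(\Delta W^\top+W\Delta^\top)+\Gamma_1+\Gamma_2,
\]
where $\Gamma_1$ is diagonal with bounded entries and $|\Gamma_{2,ij}|\lesssim e_i^2+e_j^2$. The matrix $\Gamma$ is symmetric, and $|\Gamma_{ij}|\lesssim e_i+e_j+1\{i=j\}$. By (\ref{rows}), $\|\Gamma\|_F\lesssim\sqrt N$, and so $\|R-\Theta\|\lesssim\sqrt N$.

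Let $Q=Z(Z^\top Z)^{-1/2}$, whose entries are $O(N^{-1/2})$. We claim that
\begin{equation}\label{gammaq}
\E_\Omega\|\Gamma Q\|_F^2\lesssim1 .
\end{equation}
Let $y$ be a column of $Q$, and let $v$ and $w$ be corresponding columns of $\Delta$ and $W$. First,
\[
\|(F'\circ wv^\top)y\|=\|w\circ\{F'(v\circ y)\}\|\le\|w\|_{\max}\|F'\|\|v\|\|y\|_{\max}\lesssim1 .
\]
Second, $(F'\circ vw^\top)y=v\circ x$ with $x=F'(w\circ y)$. The vector $w\circ y$ is nonrandom and has bounded Euclidean norm, so $\E x_i^4\lesssim1$. Hence
\[
\E_\Omega\|v\circ x\|^2\le\sum_i(\E_\Omega e_i^4)^{1/2}(\E x_i^4)^{1/2}\lesssim1 .
\]
Finally, $\|\Gamma_1y\|\lesssim1$ and $\E_\Omega\|\Gamma_2\|_F^2\lesssim N\sum_i\E_\Omega e_i^4\lesssim1$. This proves (\ref{gammaq}).

\emph{Step 3: restriction to the target nodes.}
Put $\Pi=QQ^\top$, $\bar Z=J_N\tilde Z$ and $\zeta^2=n/N+\sum_{i\le n}e_i^2$. By (\ref{rows}), $\zeta\lesssim1$ and $\E_\Omega\zeta^2\lesssim n/N$. Since $HJ_N=H$,
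\[
\|\bar Z-Z\|_F\lesssim1,\qquad \|H(\bar Z-Z)\|_F\le\zeta,\qquad \|HZ\|_F+\|H\bar Z\|_F\lesssim\sqrt n .
\]
All singular values of $Z$ and $\bar Z$ are of order $\sqrt N$. Thus the left inverses $Z^+=(Z^\top Z)^{-1}Z^\top$ and $\bar Z^+$ have norms $O(N^{-1/2})$, and $\|\bar Z^+-Z^+\|\lesssim N^{-1}$. Using $\tilde\Pi-\Pi=(\bar Z-Z)\bar Z^++Z(\bar Z^+-Z^+)$, we get
\begin{equation}\label{proj}
\|HQ\|+\|H\tilde\Pi\|\lesssim\sqrt{n/N},\qquad \|H(\tilde\Pi-\Pi)\|_F\lesssim\zeta/\sqrt N .
\end{equation}

Define $\xi=H\mathcal T_\Pi(F)H^\top$ and $r=Y-G-\xi$ on the whole sample space. Because $H1_N=0$ and $\tilde\Pi1_N=0$, the degree parameters cancel, and
\[
r=-H(I-\tilde\Pi)ZZ^\top(I-\tilde\Pi)H^\top+H(\mathcal T_{\tilde\Pi}-\mathcal T_\Pi)(R-\Theta)H^\top+H\mathcal T_\Pi(\Gamma)H^\top .
\]
Since $(I-\tilde\Pi)Z=(I-\tilde\Pi)(Z-\bar Z)$, we have $\|H(I-\tilde\Pi)Z\|_F\lesssim\zeta$. The first term therefore has Frobenius norm $O(\zeta^2)=O(\zeta)$. The second has Frobenius norm at most $4\|H(\tilde\Pi-\Pi)\|_F\|R-\Theta\|\lesssim\zeta$. The third has Frobenius norm at most $3\|HQ\|\|\Gamma Q\|_F$. By (\ref{gammaq}) and (\ref{proj}), $\E_\Omega\|r\|_F^2\lesssim n/N$.

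\emph{Step 4: conclusion.}
The entries of $R$, $F$ and $G$ are always bounded, so $\|r\|_F\lesssim N$. Hence $\Omega^c$ contributes $O(1/N)$ to $\E\|r\|_F^2$, and $\E\|r\|_n^2\lesssim1/N$. Next,
\[
\langle\xi,u\rangle_n=n^{-1}\mathrm{tr}\{F\,\mathcal T_\Pi(H^\top uH)\},\qquad \|\mathcal T_\Pi(H^\top uH)\|_F\le3\|HQ\|\|u\|_F\lesssim\sqrt{n/N}\,\|u\|_F .
\]
Hoeffding's lemma gives the exponential bound, which implies $\E\langle\xi,u\rangle_n^2\lesssim\|u\|_n^2/N$. Finally, $\xi$ lies in the fixed space $\{HQX^\top+X'(HQ)^\top:X,X'\in\R^{n\times k}\}$, whose dimension is at most $2nk$. Summing over an orthonormal basis gives $\E\|\xi\|_n^2\lesssim n/N$.
\end{proof}

Write $Y_l=G_l+\xi_l+r_l$. Independence of the $\xi_l$, and Jensen's inequality for the other terms, give
\begin{equation}\label{pool}
\E\|\bar Y_T-G_0\|_n^2\lesssim\sum_{l\in T}\frac{N_l^2}{N_T^2}\,\frac n{N_l}+\sum_{l\in T}\frac{N_l}{N_T}\,\frac1{N_l}+\delta_T^2=\frac{n+|T|}{N_T}+\delta_T^2 .
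\end{equation}

\section{The conditional likelihood score}

\begin{lemma}\label{l3}
Let $(\log n)/n\le\varrho\le1$. Let $A$ be a network on $[n]$ with independent edges and $P_{ij}=\sigma(\log\varrho+\Theta_{ij})$, where $\Theta_{ij}=a_i+a_j+V_i^\top V_j$ and $|\Theta_{ij}|\le M$. Suppose that $V\in\mathcal X$ and $\sigma_{\min}^2(V)\ge\nu n/4$. Write $\Lambda=\Lambda(\,\cdot\,;A,\varrho)$. There are constants $0<\kappa\le K$, depending only on $(k,B,\nu)$, such that for every $X\in\mathcal X$,
\[
\E e^{\Lambda(X)-\Lambda(V)}\le e^{-\kappa n\varrho\,d^2(X,V)},\qquad \E\{\Lambda(V)-\Lambda(X)\}\le Kn\varrho\,d^2(X,V).
\]
\end{lemma}

\begin{proof}
Put $\Delta=XX^\top-VV^\top$ and $\Delta_{ii'jj'}=\Delta_{ij}+\Delta_{i'j'}-\Delta_{ij'}-\Delta_{i'j}$. By (F1) and (\ref{lip}), $\|\Delta\|_F^2\asymp n\,d^2(X,V)$.

\emph{Step 1: one block.}
Fix a block $b$ with nodes $i<i'$. Each group has at most $2/\varrho$ nodes, so $|C_b|\le4/\varrho$. We have
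\[
\Pr\{\mathcal E_b(j,j')\}=\varrho^2e^{\Theta_{ij}+\Theta_{i'j'}}\prod_{\text{slots }\{u,v\}\text{ of }b}(1+\varrho e^{\Theta_{uv}})^{-1}\asymp\varrho^2,
\]
because the product lies between $\exp(-8e^M)$ and $1$. For a given block, these events are disjoint. Conditionally on $\mathcal E_b(j,j')\cup\mathcal E_b(j',j)$, the first event has probability $\sigma(t)$, where $t=(V_i-V_{i'})^\top(V_j-V_{j'})$. Replacing $V$ by $X$ adds $\Delta_{ii'jj'}$ to $t$.

For two Bernoulli laws with bounded logits, the Kullback--Leibler divergence and one minus the Hellinger affinity are both comparable to the squared difference of the logits. Hence, with $w_b=\sum_{j<j'\in C_b}\Delta_{ii'jj'}^2$,
\begin{equation}\label{block}
\E e^{\{\lambda_b(X)-\lambda_b(V)\}/2}\le1-\varrho^2w_b/C\le e^{-\varrho^2w_b/C},\qquad \E\{\lambda_b(V)-\lambda_b(X)\}\le C\varrho^2w_b .
\end{equation}

\emph{Step 2: $\sum_bw_b\asymp n^2\|\Delta\|_F^2$.}
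Each node pair is a slot of at most $D=2nq\asymp n^2\varrho$ blocks. Since $w_b\le4|C_b|\sum_{\text{slots of }b}\Delta_{uv}^2$, we obtain $\sum_bw_b\lesssim\varrho^{-1}D\|\Delta\|_F^2\lesssim n^2\|\Delta\|_F^2$.

Conversely, since $q\ge2$, every quadruple of distinct nodes with $i<i'$ and $j<j'$ occurs in some block. Thus $4\sum_bw_b$ is at least the sum of $\Delta_{ii'jj'}^2$ over all ordered quadruples of distinct nodes. The rows and columns of $\Delta$ sum to zero, so
\[
\sum_{i,i',j,j'\in[n]}\Delta_{ii'jj'}^2=4n^2\|\Delta\|_F^2 .
\]
Terms with $i=i'$ or $j=j'$ vanish. Terms with $\{i,i'\}\cap\{j,j'\}\ne\emptyset$ contribute at most $16(n^2\sum_i\Delta_{ii}^2+3n\|\Delta\|_F^2)$. Since $\Delta_{ii}=\|X_i\|^2-\|V_i\|^2$, we have
\[
\sum_i\Delta_{ii}^2\le16B^2d^2(X,V)\lesssim\|\Delta\|_F^2/n .
\]
The excluded terms therefore total $O(n\|\Delta\|_F^2)$, which proves the claim for $n\ge n_0$.

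\emph{Step 3: all blocks.}
Recall that $\Lambda=(2D)^{-1}\sum_b\lambda_b$. By Step 2, $\varrho^2D^{-1}\sum_bw_b\asymp n\varrho\,d^2(X,V)$. The first assertion follows from (\ref{block}) and (F3) with $g_b=e^{\{\lambda_b(X)-\lambda_b(V)\}/2}$. The second follows by summing the second inequality in (\ref{block}).
\end{proof}

\section{Proof of Theorem \ref{t1}}

By Lemma \ref{l1} and (\ref{lip}), for $c_1$ large the ball (\ref{ball}) contains $G_0$ with probability at least $1-n^{-3}$. On that event, (\ref{factor}) gives $d^2(\hat Z^t,Z^t)\lesssim\min\{1/\rho,\|\bar G-G_0\|_n^2\}$. This proves the last assertion of the theorem. The complementary event contributes $O(n^{-2})$ to the risk. By Jensen's inequality and (\ref{lip}),
\begin{equation}\label{safe}
\E\,d^2(\hat Z^t,Z^t)\lesssim\min\Big\{\frac1\rho,\ \E\int d^2(X,Z^t)\,\mathrm d\hat\pi(X)\Big\}+\frac1{n^2}.
\end{equation}

Fix $S=\{l_1<\dots<l_m\}$. We may assume $\delta_S^2\le1/\rho\le n/\log n$, since otherwise the bound $1/\rho$ suffices. Then $\sigma_{\min}(V_l)\ge\sqrt{\nu n}-\delta_l\ge\sqrt{\nu n}/2$ for $l\in S$. Put $\tau=n\rho$, $V_0=Z^t$, and $f_l(X)=e^{\Lambda_l(X)-\Lambda_l(V_l)}$ for $l\in S\cup\{0\}$. For these $l$,
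\begin{equation}\label{P}
\E f_l(X)\le e^{-\kappa\tau d^2(X,V_l)},\qquad -\E\log f_l(X)\le K\tau d^2(X,V_l).
\end{equation}
For $l=0$, this is Lemma \ref{l3}. For a source, centering $U_{0l}$ changes only the degree parameters of the subnetwork. Thus Lemma \ref{l3} applies with $\varrho=1$, and (\ref{P}) follows from the concavity of $x\mapsto x^\rho$.

Let $\varepsilon=n/N_S+\delta_S^2+1/n$ for the full dictionary, and add $Lm/N_S$ to $\varepsilon$ for the small one. For a finitely supported distribution $\pi$ on $\mathcal X$, define
\[
\Phi_a(\pi)=-\log\int e^{-a\tau d^2(X,Z^t)}\,\mathrm d\pi(X),\qquad \Phi=\Phi_{\kappa/2}.
\]
The function $\Phi$ is convex. If $\pi\ge w\pi'$, then $\Phi(\pi)\le\Phi(\pi')+\log(1/w)$. By Jensen's inequality, $\Phi_K\le(2K/\kappa)\Phi$.

\medskip\emph{Step 1: the dictionary contains a good candidate.}
Let $c=l_a$ with $a\ge m/4$. We show that there is a dictionary element $X^c$, depending only on the first $c$ sources, such that
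\begin{equation}\label{cand}
\E\,d^2(X^c,Z^t)\lesssim\varepsilon,\qquad -\log\pi^c(X^c)\le m\log(2eL/m).
\end{equation}
Let $T=S\cap[c]$. The ordering of the sizes gives $N_T\ge N_S/4$, and $|T|/N_T\le1/n$.

For the full dictionary, take $X^c=\sZ(\bar Y_T)$ and apply (\ref{factor}) and (\ref{pool}). The unnormalized weights sum to at most one, so $-\log\pi^c(X^c)\le|T|\log(2eL/|T|)$. The function $x\log(2eL/x)$ increases on $[1,L]$, which gives (\ref{cand}).

For the small dictionary, the weight bound holds because $\log(2c)\le\log(2eL)$. If $N_{l_1}\ge N_T/2$, take $X^c=\sZ(Y_{l_1})$ and use (\ref{pool}). Otherwise, let $T'=T\setminus\{l_1\}$, so that $N_{T'}\ge N_S/8$. Take $X^c=\sZ(\mathcal QY_{l_1})$ with $\mathcal Q=\mathcal Q_{c,l_1}$. The range of $\mathcal Q$ contains $\bar Y_{T'}$, and hence
\[
\|\mathcal QY_{l_1}-G_0\|_n\le\|\bar Y_{T'}-G_0\|_n+\|G_{l_1}-G_0\|_n+\|r_{l_1}\|_n+\|\mathcal Q\xi_{l_1}\|_n .
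\]
The projection $\mathcal Q$ has rank at most $L$ and is independent of $\xi_{l_1}$. By Lemma \ref{l2}, $\E\|\mathcal Q\xi_{l_1}\|_n^2\lesssim L/N_{l_1}\le Lm/N_S$. Together with (\ref{pool}), this proves (\ref{cand}).

\medskip\emph{Step 2: the sources move mass toward the target.}
We prove that
\begin{equation}\label{phi}
\E\,\Phi(\bar\pi)\lesssim\tau\varepsilon+\log(eL/m).
\end{equation}
The normalizing constant in (\ref{prior}) is at most $L^2$. If $m=1$, then $\bar\pi\ge\pi^{l_1}/(2L^2)$, and (\ref{phi}) follows from (\ref{cand}).

Let $m\ge2$. Take $j=\lceil\log_2(2L/m)\rceil$, so that $\eta=2^{-j}$ lies in $(m/(4L),m/(2L)]$. Call a cut $c=l_a$ \emph{good} if $\lceil m/4\rceil\le a\le\lfloor m/2\rfloor$. There are at least $(m-1)/4\ge m/8$ good cuts. For each, the set $S_c=S\setminus[c]$ has at least $m/2$ elements.

Fix a good cut and write $\pi_l=\pi_l^{c,j}$. In (\ref{rec}), keep only the term $1-\eta$ when $l\notin S$, and only the last term when $l\in S$. This gives
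\[
1\ge\pi_L(X^c)\ge\pi^c(X^c)(1-\eta)^L\eta^m\prod_{l\in S_c}\frac{f_l(X^c)}{\int f_l\,\mathrm d\pi_{l-1}} .
\]
Since $(1-\eta)^L\ge e^{-2\eta L}\ge e^{-m}$, it follows that
\begin{equation}\label{regret}
-\sum_{l\in S_c}\log\int f_l\,\mathrm d\pi_{l-1}\le Cm\log(eL/m)-\sum_{l\in S_c}\log f_l(X^c).
\end{equation}
For $l\in S_c$, source $l$ is independent of $(X^c,\pi_{l-1})$. By (\ref{P}) and (\ref{cand}),
\[
-\E\log f_l(X^c)\le2K\tau\{\E\,d^2(X^c,Z^t)+\delta_S^2\}\lesssim\tau\varepsilon .
\]
Also, $d^2(X,V_l)\ge d^2(X,Z^t)/2-\delta_S^2$. Conditional Jensen's inequality and (\ref{P}) therefore yield
\[
-\E\log\int f_l\,\mathrm d\pi_{l-1}\ge\E\,\Phi(\pi_{l-1})-\kappa\tau\delta_S^2 .
\]
Taking expectations in (\ref{regret}) and dividing by $|S_c|\ge m/2$, we obtain
\[
\frac1{|S_c|}\sum_{l\in S_c}\E\,\Phi(\pi^{c,j}_{l-1})\lesssim\tau\varepsilon+\log(eL/m).
\]
Let $\pi'$ be the uniform average of $\pi^{c,j}_{l-1}$ over all pairs $(c,l)$ with $c$ good and $l\in S_c$. By convexity, $\E\,\Phi(\pi')$ satisfies the same bound. There are at least $m^2/16$ such pairs, so
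\[
\bar\pi\ge\frac{\eta m^2}{16L^2}\,\pi'\ge\Big(\frac m{4L}\Big)^3\pi' .
\]
This proves (\ref{phi}).

\medskip\emph{Step 3: reweighting by the target.}
This step is a standard argument for tempered posteriors \citep[see][]{zhang2006}. Condition on the sources, so that $\bar\pi$ is fixed, and write $\ell(X)=\tau d^2(X,Z^t)$. By Jensen's inequality,
\[
\kappa\int\ell\,\mathrm d\hat\pi\le\log\int e^{\kappa\ell}\,\mathrm d\hat\pi=\log\int e^{\kappa\ell}f_0\,\mathrm d\bar\pi-\log\int f_0\,\mathrm d\bar\pi .
\]
The first term on the right has nonpositive expectation by (\ref{P}). For the second, let $\pi^*\propto e^{-K\ell}\bar\pi$, which does not depend on $A^t$. Then
\[
-\log\int f_0\,\mathrm d\bar\pi=\Phi_K(\bar\pi)-\log\int e^{K\ell}f_0\,\mathrm d\pi^*\le\Phi_K(\bar\pi)-\int(K\ell+\log f_0)\,\mathrm d\pi^* .
\]
By (\ref{P}), the last integral has nonnegative expectation. Hence $\E\int\ell\,\mathrm d\hat\pi\lesssim\E\,\Phi(\bar\pi)$. Combining this with (\ref{phi}) and (\ref{safe}), and using $n^{-2}\le n^{-1}\le\tau^{-1}$, completes the proof. \qed

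\section{Proofs of Theorems \ref{t2} and \ref{t3} and Corollary \ref{cor}}

\noindent\textbf{A family of hypotheses.}
Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\R^k$. Consider a list of $4k$ rows in which each vector $\pm(B/2)\mathbf e_a$ appears twice in succession. Let $Z^{(v)}\in\R^{v\times k}$ consist of $\lfloor v/(4k)\rfloor$ copies of this list, followed by zero rows. It is centered, and $Z^{(v)\top}Z^{(v)}=\lfloor v/(4k)\rfloor B^2I_k$.

Let $p=\lfloor n/2\rfloor$. For $\omega\in\{\pm1\}^p$, let $u_\omega\in\R^n$ have entries $\omega_i/\sqrt{2p}$ and $-\omega_i/\sqrt{2p}$ in positions $2i-1$ and $2i$, with a final zero if $n$ is odd. This unit vector is orthogonal to $1_n$ and to the columns of $Z^{(n)}$. For $0<\epsilon^2\le1/\rho$, put
\[
Z_\omega=Z^{(n)}+\epsilon u_\omega\mathbf e_1^\top .
\]
We say that a network of size $N$ \emph{carries} $X\in\R^{n\times k}$ if $\alpha=0$ and its latent matrix is $X$ stacked on $Z^{(N-n)}$. For $X=Z^{(n)}$, that matrix has $\sigma_{\min}^2\ge NB^2/(8k)$ and rows of norm at most $B/2$. Since $\epsilon^2\le n/\log n$, Condition (C2) shows that (\ref{class}) also holds for $X=Z_\omega$ when $n\ge n_0$. Note that $\|Z_\omega-Z^{(n)}\|_*=\epsilon$.

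By the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov2009}, there is a set $\mathcal W$ of $\lfloor2^{p/8}\rfloor$ sign vectors with pairwise Hamming distances at least $p/8$. For distinct $\omega,\omega'\in\mathcal W$, we have $\|u_\omega-u_{\omega'}\|^2\ge1/2$. Orthogonality and $\sigma_{\min}(Z^{(n)})\ge\epsilon$ give, for every orthogonal $O$,
\begin{align*}
\|Z_\omega-Z_{\omega'}O\|_F^2&\ge\epsilon^2\big(\|I-O\|_F^2+\|u_\omega\mathbf e_1^\top-u_{\omega'}\mathbf e_1^\top O\|_F^2\big)\\
&\ge\epsilon^2\|u_\omega-u_{\omega'}\|^2/2\ \ge\ \epsilon^2/4 .
\end{align*}
Since $\psi''(\log\varrho+x)\le\varrho e^M$ for $|x|\le M$, inequality (\ref{lip}) shows that the Kullback--Leibler divergence between networks in $\mathcal M(N,\varrho)$ carrying $Z_\omega$ and $Z_{\omega'}$ is at most $CN\varrho\epsilon^2$.

Suppose that $K_0\ge2$ configurations have targets indexed by distinct elements of $\mathcal W$, and pairwise divergences at most $(\log K_0)/10$. Then every test among them errs with probability at least $1/4$ under some configuration. This follows from Fano's inequality if $K_0\ge3$ and from Pinsker's inequality if $K_0=2$. Every estimator then has maximum risk at least $\epsilon^2/64$. Below, $c_2\le1/2$ is a sufficiently small positive constant.

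\begin{proof}[Proof of Theorem \ref{t3}]
Write $\mathfrak r=\mathfrak r(h)$, and let $S=\{l:h_l^2<\mathfrak r/2\}$ and $\epsilon^2=c_2\mathfrak r$. The definition of $\mathfrak r$ gives $n\rho\le n/\mathfrak r$ and $N_S\le2n/\mathfrak r$. Under hypothesis $\omega\in\mathcal W$, let the target and the sources in $S$ carry $Z_\omega$, and let the other sources carry $Z^{(n)}$. These configurations belong to $\mathcal P(h)$, because $h_l\ge\epsilon$ for $l\notin S$. Their pairwise divergences are at most
\[
C(n\rho+N_S)\epsilon^2\le3Cc_2n\le(\log|\mathcal W|)/10 .
\]
This proves the lower bound. The upper bound follows from Lemma \ref{l1}, (\ref{factor}) and (\ref{pool}), since $|T|\le L\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For the upper bound, apply Theorem \ref{t1} to an $m$-subset $S$ of $\mathcal A_\delta$. We have $N_S\ge N_{(m)}$ and $\log(eL/m)\asymp\log(L/m)$.

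For the lower bound, first apply Theorem \ref{t3} with $h_l=\delta$ for the $m$ smallest sources and $h_l=\infty$ for the others. For every $1\le m\le L$, this gives
\begin{equation}\label{lb1}
\mathfrak R(m,\delta)\gtrsim\min\{1/\rho,\ n/N_{(m)}+\delta^2\}.
\end{equation}
Now let $K_0=\min\{\lfloor L/m\rfloor,|\mathcal W|\}\ge2$ and $\epsilon^2=c_2(\log K_0)/(n\rho)\le1/\rho$. Choose distinct $\omega_1,\dots,\omega_{K_0}\in\mathcal W$ and $K_0$ disjoint groups of $m$ sources. Let the sources in group $g$ carry $Z_{\omega_g}$, and let any remaining sources carry $Z^{(n)}$. Under hypothesis $g$, the target carries $Z_{\omega_g}$. Each configuration belongs to $\mathcal P(m,0)$, and the law of the sources is the same in all of them. The pairwise divergences are thus at most $Cn\rho\epsilon^2\le(\log K_0)/10$. Therefore
\begin{equation}\label{lb2}
\mathfrak R(m,\delta)\ge\mathfrak R(m,0)\gtrsim\frac{\log K_0}{n\rho}\asymp\min\Big\{\frac1\rho,\ \frac{\log(L/m)}{n\rho}\Big\}.
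\end{equation}
The maximum of (\ref{lb1}) and (\ref{lb2}) has the required order.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $\log(ex)\le x$,
\[
\frac{\log(eL/|S|)}{n\rho}\le\frac{LN}{n^2\rho}\cdot\frac n{N_S},
\]
so Theorem \ref{t1} gives the upper bound. By Theorem \ref{t3}, the ratio is at least a positive constant. Now take $m=\lfloor L/2\rfloor$. The class $\mathcal P(m,0)$ is the union of the classes $\mathcal P(h)$ in which $h$ has $m$ zero entries and all other entries infinite. Each has $\mathfrak r(h)\le n/(mN)$. By (\ref{lb2}), every estimator has maximum risk of order at least $1/(n\rho)$ on one of them. The ratio is therefore at least of order $LN/(n^2\rho)$.
\end{proof}

\section{Proof of Theorem \ref{t4}}

The estimator $\check Z^t$ gives the bound $1/\rho$. For the other bound, we compare subsets through their intersections, as in the resilience argument of \citet{steinhardt2018}. For $m$-subsets $T,T'$ of $[L]$, let $u_{T,T'}$ be the $\|\cdot\|_n$-unit vector along $\bar Y_T-\bar Y_{T'}$, or zero if this difference vanishes. Since $|T\cap T'|\ge2m-L\ge1$, we may define
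\[
\mathcal D(T)=\max_{|T'|=m}|\langle\bar Y_T-\bar Y_{T\cap T'},u_{T,T'}\rangle_n| .
\]
Then $\|\bar Y_T-\bar Y_{T'}\|_n\le\mathcal D(T)+\mathcal D(T')$. Let $\hat T$ minimize $\mathcal D$, and fix an $m$-subset $S$ of $\mathcal A_\delta$. It follows that $\|\bar Y_{\hat T}-\bar Y_S\|_n\le2\mathcal D(S)$.

Write $I=S\cap T'$, and let $\bar\xi_I$ and $\bar r_I$ denote averages over $I$. By Lemma \ref{l2},
\[
\mathcal D(S)\le\|\bar Y_S-G_0\|_n+2B\delta+\max_{T'}\|\bar r_I\|_n+\max_{T'}|\langle\bar\xi_I,u_{S,T'}\rangle_n| .
\]
For every $T'$, we have $\|\bar r_I\|_n^2\le(2m-L)^{-1}\sum_{l\in S}\|r_l\|_n^2$. The expectation of this bound is at most $CL/\{(2m-L)N\}$.

The sources in $I$ cancel from $\bar Y_S-\bar Y_{T'}$, so $u_{S,T'}$ is independent of $\bar\xi_I$. Hence each $\langle\bar\xi_I,u_{S,T'}\rangle_n$ is sub-Gaussian with variance proxy at most $C/\{(2m-L)N\}$. There are at most $2^L$ such variables, so the expected maximum of their squares is at most $CL/\{(2m-L)N\}$. Together with (\ref{pool}) and (\ref{factor}), this gives
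\[
\E\,d^2(\sZ(\bar Y_{\hat T}),Z^t)\lesssim\frac n{mN}+\delta^2+\frac L{(2m-L)N},
\]
which proves the first assertion.

If $L\le\sqrt n$, the last term is at most $L/N\le n/(mN)$. The second assertion now follows from (\ref{lb1}) when $m>L/2$, and from Theorem \ref{t2} when $m\le L/2$. \qed

\end{document}
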